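Claude

*Autonomous unpublished manuscript*

NOTE

# Bounding What Contrastive Divergence Can Miss on Data Generated by an RBM

**Contrastive divergence (CD) inspects a restricted Boltzmann machine (RBM) only near the data, so it can overlook a dominant mode elsewhere. We determine how well such an error can hide when the data also come from an RBM. Both machines are binary, with $m$ visible units and any number of hidden units. Flipping one unit changes the energy by at most $\Delta$, and the weights of each hidden unit have $\ell_1$ norm at most $\lambda\le2\Delta$, with $\Delta$ and $\lambda$ fixed. For small $\epsilon\ge1/m$, a loss of $\epsilon$ nats per visible unit forces the CD objective to be at least $\exp(-O(\log m\,\log(1/\epsilon)))$ after one Gibbs step, however slowly the chain mixes. If $\lambda\Delta>8$, this order is attained even by chains of exponential length. The constant in the exponent has order $e^{\lambda/2}$ when $4\le\lambda\le\Delta$. If $\lambda\Delta<8$, the factor $\log m$ disappears. For $\lambda\Delta>8$ we also construct RBMs with a large likelihood gradient at which batch CD learning with small learning rates stalls for $m^{\Omega(\log m)}$ iterations.**

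## 1 Judging RBMs by Contrastive Divergence

A binary restricted Boltzmann machine (RBM) assigns to visible states $\boldsymbol v\in\{0,1\}^m$ and hidden states $\boldsymbol h\in\{0,1\}^n$ the probability

$$p(\boldsymbol v,\boldsymbol h)\propto\exp\Big(\sum_{i,j}w_{ij}h_iv_j+\sum_jb_jv_j+\sum_ic_ih_i\Big).$$

The negative of the exponent is the energy. We collect the $N=mn+m+n$ parameters in $\boldsymbol\theta$. With $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{sp}(x)=\log(1+e^x)$, the visible marginal is $p(\boldsymbol v)\propto e^{F(\boldsymbol v)}$, where

$$F(\boldsymbol v)=\boldsymbol b\cdot\boldsymbol v+\sum_i\operatorname{sp}(c_i+\boldsymbol w_i\cdot\boldsymbol v).$$

Let $P$ be the transition matrix of one Gibbs step $\boldsymbol v\Rightarrow\boldsymbol h\Rightarrow\boldsymbol v'$. Let $q$ be the data distribution, and put $q_k=qP^k$. The entries of $\boldsymbol s=\nabla_{\boldsymbol\theta}F$ lie in $[0,1]$, and the log-likelihood gradient is $E_q\boldsymbol s-E_p\boldsymbol s$. In $k$-step contrastive divergence (CD-$k$; Hinton, 2002), it is replaced by an update with expectation

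$$G_k(\boldsymbol\theta)=E_q\boldsymbol s-E_{q_k}\boldsymbol s.\tag{1.1}$$

The difference $E_{q_k}\boldsymbol s-E_p\boldsymbol s$ is the bias of CD-$k$. Improving on Bengio and Delalleau (2009), Fischer and Igel bounded it using the total variation distance $d_V$:

**Theorem 1** (Fischer & Igel, 2011, corollary 1). *Let $q$ be the empirical distribution of a training set, and suppose that flipping one unit changes the energy by at most $\Delta$. Then every component of the bias has magnitude at most*

$$d_V(q,p)\,\big(1-e^{-(m+n)\Delta}\big)^k.$$

In a large RBM, the second factor is practically one, and exponentially slow mixing does occur (Tosh, 2016; Kwon, Qin, Wang, & Wei, 2024). Everything then rests on the first factor, which CD does not observe. It observes only how the chain moves the data.

We measure this movement in two ways. The first is Hinton's objective,

$$C_k(q,p)=\mathrm{KL}(q\|p)-\mathrm{KL}(q_k\|p).\tag{1.2}$$

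For the second, fix $\Delta\ge1$ and $0<\lambda\le2\Delta$. A *feature* is any of the functions

$$v_j,\qquad\sigma(c+\boldsymbol w\cdot\boldsymbol v),\qquad v_j\,\sigma(c+\boldsymbol w\cdot\boldsymbol v)\qquad\text{with }|c|\le\Delta,\ \|\boldsymbol w\|_1\le\lambda.$$

The *CD signal* is

$$\Gamma_k(q,p)=\sup_{\text{features }g}|E_qg-E_{q_k}g|.\tag{1.3}$$

It is the largest expected CD update, taken over the units the model has and the hidden units it could be given.

Let $\mathcal R_m$ be the class of RBMs with $m$ visible units and any number of hidden units in which flipping one unit changes the energy by at most $\Delta$ and $\|\boldsymbol w_i\|_1\le\lambda$ for all $i$. The first condition says that the input of every unit stays in $[-\Delta,\Delta]$. It implies $|b_j|,|c_i|\le\Delta$ and that the weights at any unit have $\ell_1$ norm at most $2\Delta$. Thus $\lambda=2\Delta$ imposes nothing further. Constants in $O(\cdot)$ may depend on $\Delta$ and $\lambda$.

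CD is known to overlook modes far from the data (see, e.g., Manukian, Pei, Bearden, & Di Ventra, 2020), and the likelihood can fall during CD learning (Fischer & Igel, 2010). We ask how small $C_k$ and $\Gamma_k$ can be when the model is wrong although the data come from the model class. If $\lambda\Delta>8$ and $m$ is large, we show that

$$\inf\{C_k(q,p):\ q,p\in\mathcal R_m,\ \mathrm{KL}(q\|p)\ge1\}=m^{-\Theta(\log m)}$$

for every $k$ from $1$ to $e^{c_0m}$, with a constant $c_0>0$. Corollary 3 gives the dependence on the size of the error and on the weights.

Earlier convergence results for CD concern exponential families and assume that the chain contracts (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024). Koehler, Heckett, and Risteski (2023) relate the efficiency of other local estimators to mixing. For fully visible models of bounded order, the conditional distributions determine the model with polynomial loss even without mixing (Vuffray, Misra, Lokhov, & Chertkov, 2016; Klivans & Meka, 2017; Jayakumar, Lokhov, Misra, & Vuffray, 2024).

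The closest work on RBMs is by Goel, Klivans, and Koehler (2020). They learn the conditional distributions under $\ell_1$ bounds like ours. Their step from there to total variation has a cost exponential in the two-hop degree, which can be $m-1$ in $\mathcal R_m$. Our bounds involve no degree.

## 2 Bounding the Model Error by the CD Signal

A Gibbs step explores a single product distribution $p(\cdot\mid\boldsymbol h)$. We first show that a combination of features cannot be nearly constant under such a distribution unless it is nearly constant everywhere.

A function $f$ on $\{0,1\}^m$ has *mass at most $M$* if, up to an additive constant, it is an integral of features against a signed measure of total variation at most $M$. Put

$$A=2e^{(\lambda+1)/2},\qquad B=7(\lambda+2)A,\qquad\alpha=\frac1{2+A(\Delta+\log m)}.$$

**Theorem 2.** *Let $f$ have mass at most $M>0$. Let $\nu$ be a product distribution on $\{0,1\}^m$ with means $\mu_j\in[\sigma(-\Delta),\sigma(\Delta)]$. Then*

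$$\max_{\boldsymbol y}|f(\boldsymbol y)-E_\nu f|\le BM\Big(\frac{\operatorname{Var}_\nu f}{M^2}\Big)^{\alpha}.\tag{2.1}$$

Inequalities of this shape are classical in analytic continuation (see Trefethen, 2020). Continuation in a noise parameter is used in population recovery (De, O'Donnell, & Servedio, 2017). The logarithmic substitution below is taken from Barvinok (2016).

**Proof.** We identify each function on the cube with its multilinear extension to $\mathbb C^m$, and we drop the additive constant of $f$. Let $r=\pi/(\lambda+1)$. Suppose that $\boldsymbol z\in\mathbb C^m$ and $\boldsymbol x\in[0,1]^m$ satisfy $|z_j-x_j|\le r$ for all $j$. We claim that

$$|f(\boldsymbol z)|\le5(\lambda+2)M.\tag{2.2}$$

For real $\omega$, the extension of $e^{\mathrm i\omega(c+\boldsymbol w\cdot\boldsymbol v)}$ is

$$e^{\mathrm i\omega c}\prod_j\big(1+z_j(e^{\mathrm i\omega w_j}-1)\big).$$

Each factor has modulus at most one at $\boldsymbol x$ and changes by at most $r|\omega w_j|$ between $\boldsymbol x$ and $\boldsymbol z$. So the product changes by at most $e^{r\lambda|\omega|}-1$. We now use the standard integral

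$$\sigma(x)=\frac12+\int_0^\infty\frac{\sin\omega x}{\sinh\pi\omega}\,d\omega.$$

The extension of $\sigma(c+\boldsymbol w\cdot\boldsymbol v)$ lies in $[0,1]$ at $\boldsymbol x$. Its modulus at $\boldsymbol z$ is therefore at most

$$1+\int_0^\infty\frac{e^{r\lambda\omega}-1}{\sinh\pi\omega}\,d\omega\le1+\int_0^\infty2e^{-(\pi-r\lambda)\omega}\,d\omega=1+\frac{2(\lambda+1)}\pi\le\lambda+2.$$

In a feature with a factor $v_j$, we may set $v_j=1$ inside the sigmoid. The extension then gains a factor $z_j$, of modulus less than $5$. This proves equation 2.2.

Fix a vertex $\boldsymbol y$. The functions

$$\chi_I=\prod_{j\in I}\frac{v_j-\mu_j}{\sqrt{\mu_j(1-\mu_j)}},\qquad I\subseteq\{1,\dots,m\},$$

form an orthonormal basis under $\nu$, and $|\chi_I(\boldsymbol y)|\le e^{\Delta|I|/2}$. Write $f=\sum_I\hat f_I\chi_I$ and

$$\psi(t)=f\big(\boldsymbol\mu+t(\boldsymbol y-\boldsymbol\mu)\big)=\sum_I\hat f_I\,\chi_I(\boldsymbol y)\,t^{|I|}=\sum_i\psi_it^i.$$

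Then $\psi(0)=E_\nu f$ and $\psi(1)=f(\boldsymbol y)$. There are at most $m^d$ nonempty sets of size at most $d$, so the Cauchy–Schwarz inequality gives

$$\sum_{i=1}^d|\psi_i|\le(me^\Delta)^{d/2}\sqrt{\operatorname{Var}_\nu f}.\tag{2.3}$$

To pass from $t=0$ to $t=1$, put

$$\rho=\frac2{\lambda+1},\qquad\varphi(z)=-\rho\log(1-z),\qquad z_1=1-\frac2A,\qquad R=1-\frac1A.$$

Then $\varphi(z_1)=1$. For $|z|\le R$, the point $\varphi(z)$ is within $r=\rho\pi/2$ of $[0,1]$. This is clear if its real part lies in $[0,1]$. There are two other cases:

- If the real part is negative, then $1<|1-z|\le2$ and $\cos\arg(1-z)\ge|1-z|/2\ge1/2$.
- If it exceeds one, then $1/A\le\operatorname{Re}(1-z)\le|1-z|<2/A$, and again $\cos\arg(1-z)\ge1/2$.

In both cases the distance to the nearer end point is at most $\rho\sqrt{\log^22+\pi^2/9}<r$.

Write $\psi(\varphi(z))=\sum_la_lz^l$. Equation 2.2 and Cauchy's estimate give $|a_l|\le5(\lambda+2)MR^{-l}$. Since $z_1\le R^2$,

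$$\sum_{l>d}|a_l|z_1^l\le5(\lambda+2)MA\,e^{-d/A}.$$

The Taylor coefficients of $\varphi$ are nonnegative, $\varphi(0)=0$, and $\varphi(z_1)=1$. Hence $\sum_{l=1}^da_lz_1^l=\sum_{i=1}^d\gamma_i\psi_i$ with all $\gamma_i\in[0,1]$. Let $x=\operatorname{Var}_\nu f/M^2\le1$. With equation 2.3 we obtain, for every integer $d\ge0$,

$$\frac{|f(\boldsymbol y)-E_\nu f|}M\le(me^\Delta)^{d/2}\sqrt x+5(\lambda+2)A\,e^{-d/A}.$$

If $x=0$, then $f$ is constant. Otherwise take $d=\lfloor A\alpha\log(1/x)\rfloor$. The first term is at most $x^\alpha$, and $e^{-d/A}\le e^{1/A}x^\alpha$. Finally, $1+5(\lambda+2)Ae^{1/A}\le B$ because $A\ge2\sqrt e$. ∎

This yields the first half of our result.

**Theorem 3.** *Let the data distribution $q$ and the model $p$ both belong to $\mathcal R_m$. Then, for every $k\ge1$,*

$$\max_{\boldsymbol v}\Big|\log\frac{q(\boldsymbol v)}{p(\boldsymbol v)}\Big|\le12B\Delta m\;C_k(q,p)^\alpha\qquad\text{and}\qquad C_k(q,p)\le6\Delta m\,\Gamma_k(q,p).$$

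**Proof.** The identity

$$\operatorname{sp}(c+\boldsymbol w\cdot\boldsymbol v)=\operatorname{sp}(c)+\sum_jw_j\int_0^1v_j\,\sigma(c+t\boldsymbol w\cdot\boldsymbol v)\,dt$$

shows that $F$ has mass at most $\sum_j|b_j|+\sum_{i,j}|w_{ij}|\le3\Delta m$. So $f=\log(q/p)$ has mass at most $M=6\Delta m$. The second claim follows from

$$C_k+\mathrm{KL}(q_k\|q)=E_qf-E_{q_k}f\le M\,\Gamma_k.$$

For the first claim, let $\tilde q(\boldsymbol v,\boldsymbol h)=q(\boldsymbol v)p(\boldsymbol h\mid\boldsymbol v)$. Its divergence from $p(\boldsymbol v,\boldsymbol h)$ equals $\mathrm{KL}(q\|p)$. By data processing, the divergence between the two hidden marginals is at least $\mathrm{KL}(q_k\|p)$. The chain rule therefore gives

$$C_k\ge\sum_{\boldsymbol h}\tilde q(\boldsymbol h)\,\mathrm{KL}\big(\tilde q(\cdot\mid\boldsymbol h)\,\|\,p(\cdot\mid\boldsymbol h)\big).\tag{2.4}$$

Choose an $\boldsymbol h$ for which the conditional divergence is at most $C_k$. Put $\nu=p(\cdot\mid\boldsymbol h)$ and $\bar f=f-\log E_\nu e^f$. Then $\tilde q(\cdot\mid\boldsymbol h)=e^{\bar f}\nu$, so

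$$C_k\ge E_\nu\big[\bar fe^{\bar f}-e^{\bar f}+1\big].$$

For every real $x$,

$$xe^x-e^x+1\ge\frac{x^2}{2(1+|x|)^2}.$$

For $x\ge0$ this follows from the Taylor series, and for $x<0$ from $e^{|x|}\ge1+|x|+x^2/2$. Flipping one visible unit changes $f$ by at most $2\Delta$, so $|\bar f|\le2\Delta m$. Thus

$$\operatorname{Var}_\nu f\le2(1+2\Delta m)^2C_k\le M^2C_k.$$

Theorem 2 applies to $\nu$ and gives $\max f-\min f\le2BMC_k^\alpha$. Because $\min f\le0\le\max f$, the claim follows. ∎

The bound holds at every visible state, including states that the chain would need exponential time to reach from the data. It does not involve the number of hidden units.

Every component of the bias is at most $d_V(q_k,p)\le d_V(q,p)\le\max|\log(q/p)|$. So the unobserved factor in theorem 1 can be replaced:

**Corollary 1.** *If $q,p\in\mathcal R_m$, then for every $k$, every component of the bias of CD-$k$ has magnitude at most*

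$$12B\Delta m\,\big(6\Delta m\,\Gamma_1(q,p)\big)^\alpha.$$

The right-hand side depends on the model only through one Gibbs step from the data. It contains no partition function.

Theorem 2 also controls ordinary CD learning near the true parameters.

**Corollary 2.** *Let $q\in\mathcal R_m$ have parameters $\boldsymbol\theta^*$, and let $\iota$ be the smallest eigenvalue of the Fisher information matrix of its visible distribution. For every $k\ge1$, the Jacobian of $-G_k$ at $\boldsymbol\theta^*$ is symmetric, and its eigenvalues are at least*

$$N\Big(\frac\iota{B^2N}\Big)^{1/(2\alpha)}.$$

*This is at least $m^{-O(\log m)}$ if $n$ and $1/\iota$ are polynomial in $m$.*

**Proof.** Since $p$ is stationary, $G_k=\sum_{\boldsymbol v}(q-p)(\boldsymbol v)\,(\boldsymbol s-P^k\boldsymbol s)(\boldsymbol v)$. At $\boldsymbol\theta^*$, only the derivative of $q-p$ contributes. The Jacobian of $-G_k$ is thus $E_q[(\boldsymbol s-P^k\boldsymbol s)\boldsymbol s^{\mathsf T}]$.

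The operator $P$ is self-adjoint in $L^2(q)$ with spectrum in $[0,1]$. So the Jacobian is symmetric. For a unit vector $\boldsymbol\xi$ and $g=\boldsymbol\xi\cdot\boldsymbol s$, its quadratic form is

$$E_q[g\,(g-P^kg)]\ge E_q[g\,(g-Pg)]=E\operatorname{Var}(g\mid\boldsymbol h).$$

The function $g$ has mass at most $\sqrt N$. Apply theorem 2 with $\nu=q(\cdot\mid\boldsymbol h)$ for the $\boldsymbol h$ of least conditional variance, and use $\iota\le\operatorname{Var}_qg\le\max|g-E_\nu g|^2$. ∎

## 3 Tightness Results

The exponent $\alpha$ shrinks with $\log m$ and, exponentially, with $\lambda$. We now show that both effects are real.

**Theorem 4.** *Let $\lambda\Delta>8$. There are constants $\tau,\epsilon_0,c_0>0$, depending only on $\Delta$ and $\lambda$, with the following property. For $1/m\le\epsilon\le\epsilon_0$, put*

$$\delta=\exp\big(-\tau\log m\,\log(1/\epsilon)\big).$$

*Then there are $q,p\in\mathcal R_m$ with the same number $n=O(m)$ of hidden units such that:*

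1. *$\mathrm{KL}(q\|p)\ge\epsilon m$ and $d_V(q,p)\ge1-1/m$.*
2. *For $1\le k\le e^{c_0m}$, each of $d_V(q_k,q)$, $\Gamma_k(q,p)$, and $C_k(q,p)$ is at most $\delta$. For every $b_j$, both the log-likelihood derivative and the bias of CD-$k$ have magnitude at least $c_0$.*
3. *Start batch learning $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta_tG_{k_t}(\boldsymbol\theta_t)$ at the parameters $\boldsymbol\theta_0$ of $p$, with any rates $0\le\eta_t\le1/N$ and chain lengths $1\le k_t\le e^{c_0m}$. Then $\|\boldsymbol\theta_t-\boldsymbol\theta_0\|_1\le\sqrt\delta$ for all $t\le\delta^{-1/2}$.*

*If $4\le\lambda\le\Delta$, one may take $\tau=e^{\lambda/2}/28$.*

We build a symmetric RBM with two wells and tilt it slightly, so that the data lie in the left well. We then exchange some hidden units for others whose combined contribution agrees to high order in the left well but raises the right one. The exchange uses Chebyshev polynomials, a familiar device for matching moments (e.g., Kong & Valiant, 2017).

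**Proof.** We take $\epsilon_0$ as small as needed, which also makes $m$ large. If $\lambda=2\Delta$, we first decrease $\lambda$ slightly, keeping $\lambda\Delta>8$. Put

$$a=\lambda/2,\qquad\omega=\Delta-a>0,\qquad u=u(\boldsymbol v)=\frac2m\sum_jv_j-1.$$

A hidden unit with input $\pm au+\vartheta$ has weights $\pm2a/m$. It is admissible whenever $|\vartheta|\le\omega$.

*Step 1: The two wells.* Fix $\Delta'\in(4/a,\Delta)$. Let $S(u)$ be the entropy of a bit with mean $(1+u)/2$, and define

$$\Phi_0(u)=\frac{\Delta'}a\log\cosh\frac{au}2+S(u),\qquad\Phi_0'(u)=\frac{\Delta'}2\tanh\frac{au}2-\operatorname{artanh}u.$$

On $[0,1)$, the derivative is strictly concave, starts at zero with positive slope, and tends to $-\infty$. It has a single zero $u_*$ in $(0,1)$, and $\Phi_0''(u_*)<0$. Set

$$\kappa=\frac1{\sinh(au_*)}+\frac1{\sinh\omega},\qquad\tau=\frac1{4\kappa}.$$

If $4\le\lambda\le\Delta$, we choose $\Delta'=7a/4$. Since $a\ge2$,

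$$\Phi_0'\Big(1-\frac1{2a}\Big)\ge\frac{7a}8\tanh\frac34-\frac12\log(4a-1)>0.$$

So $au_*\ge a-1/2$. As $\omega\ge a$, we get $\kappa\le2/\sinh(a-1/2)\le7e^{-\lambda/2}$. Decreasing $\tau$ only weakens the claims, so this will give the last sentence of the theorem.

Let $d$ be the largest even integer not exceeding $\frac4{5\kappa}\log(1/\epsilon)$. Then

$$90\le d=O(\log m),\qquad m^{-d/3}\le\delta,\qquad e^{-\kappa d}\ge\epsilon^{4/5}.\tag{3.1}$$

*Step 2: The exchange.* Take any $u_0\in(-1,0)$, and let $x_\pm=\sigma(au_0\pm\omega)$. With the Chebyshev polynomial $T_d$, put

$$X(x)=T_d\Big(\frac{x_++x_--2x}{x_+-x_-}\Big).$$

Let $x_1,\dots,x_d$ be the zeros of $X$, and let $x_1',\dots,x_d'$ be the zeros of $X+1$, counted with multiplicity. All lie in $[x_-,x_+]$, since $T_d+1=2T_{d/2}^2$. Define $\vartheta_i,\vartheta_i'\in[-\omega,\omega]$ by

$$\sigma(au_0+\vartheta_i)=x_i,\qquad\sigma(au_0+\vartheta_i')=x_i'.$$

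These numbers depend continuously on $u_0$.

With $y=e^{a(u-u_0)}-1>-1$, we have

$$\operatorname{sp}(au+\vartheta_i)-\operatorname{sp}(au_0+\vartheta_i)=\log(1+x_iy).$$

The polynomials $X$ and $X+1$ have the same leading coefficient. Replacing every $\vartheta_i$ by $\vartheta_i'$ therefore changes $\sum_i\operatorname{sp}(au+\vartheta_i)$, up to a constant, by

$$g(u)=\log\prod_i\frac{1+x_i'y}{1+x_iy}=\log\Big(1+\frac1{T_d(\zeta)}\Big),\qquad\zeta=\frac{x_++x_-+2/y}{x_+-x_-},$$

with $g(u_0)=0$.

For $y\ne0$ we have $|\zeta|>1$, and so $T_d(\zeta)\ge|\zeta|^d>1$. If $a|u-u_0|\le1/4$, then $|y|\le2a|u-u_0|\le1/2$ and $|\zeta|\ge2/|y|-2\ge1/|y|$. Hence, for all $u$,

$$0\le g(u)\le\min\big\{1,\ (4a|u-u_0|)^d\big\}.\tag{3.2}$$

At $u_0=-u_*$ and $u=u_*$, substitution gives

$$\zeta=\frac{\cosh(au_*)\cosh\omega+1}{\sinh(au_*)\sinh\omega}=\cosh\Big(\operatorname{arsinh}\frac1{\sinh(au_*)}+\operatorname{arsinh}\frac1{\sinh\omega}\Big)<\cosh\kappa.$$

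Note that $\zeta$ does not depend on $d$. Fix a closed interval $J\subset(-1,-3u_*/4)$ centered at $-u_*$. Take it so short that $\Phi_0''<0$ on $J$ and that, for large $m$, we have $\zeta\le\cosh\kappa$ whenever $u_0\in J$ and $|u+u_0|\le1/m$. For such $u_0$ and $u$,

$$g(u)\ge\tfrac12e^{-\kappa d}\ge\tfrac12\epsilon^{4/5}.\tag{3.3}$$

*Step 3: The two machines.* For a small constant $\beta>0$, put $r=\lfloor\beta m/d\rfloor$ and

$$\Phi(u)=\Phi_0(u)+\frac rm\sum_{i=1}^d\big[\operatorname{sp}(au+\vartheta_i)+\operatorname{sp}(-au+\vartheta_i)\big].$$

This function is even. The added term and its first two derivatives are $O(\beta)$, uniformly in $u$, $u_0$, $d$, and $m$. So for small $\beta$, the continuous function $u_0\mapsto\Phi'(u_0)$ has opposite signs at the ends of $J$. We fix $u_0$ to be one of its zeros.

For small $\beta$, the second derivative $\Phi''$ is negative and bounded away from zero on $J$. On $[-1,0]\setminus J$, the function $\Phi$ stays below $\Phi(u_0)$ by a positive constant. Hence there is a $\mu>0$, independent of $\beta$, with

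$$\Phi(u)\le\Phi(u_0)-2\mu(u-u_0)^2\qquad(-1\le u\le0).\tag{3.4}$$

We also require $16a^2\beta\le\mu$ and $\Delta'+4a\beta<\Delta$. By equation 3.2, the first condition gives $rg(u)\le\mu m(u-u_0)^2$.

The machine $q$ has:

- $n_0=\lfloor\Delta'm/a\rfloor$ hidden units with input $au$;
- $r$ hidden units for each of the $2d$ inputs $\pm au+\vartheta_i$;
- visible parameters $b_j=-n_0a/m-2m^{-9/10}$.

The machine $p$ is the same, except that $au+\vartheta_i'$ replaces $au+\vartheta_i$. In both, the input of a visible unit has magnitude at most $\Delta'+4a\beta+2m^{-9/10}\le\Delta$. So $q,p\in\mathcal R_m$.

The number of states at level $u$ is $\exp(mS(u)+O(\log m))$. The probabilities of this level under $q$ and $p$ are thus proportional to $Q(u)$ and $Q(u)e^{rg(u)}$, where

$$Q(u)=\exp\Big(m\big[\Phi(u)-\Phi(u_0)\big]-m^{1/10}(u-u_0)+O(\log m)\Big).$$

Let $u'$ be a level nearest to $u_0$. Equation 3.4 and the symmetry of $\Phi$ give

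$$\begin{aligned}
&Q(u')\ge m^{-O(1)},\qquad Q(-u')\ge m^{-O(1)}e^{-2m^{1/10}},\\
&Q(u)\le Q(u)e^{rg(u)}\le m^{O(1)}e^{-\mu m(u-u_0)^2+m^{1/10}}&&(u\le0),\\
&Q(u)\le m^{O(1)}e^{-|u_0|m^{1/10}}&&(u>0).
\end{aligned}\tag{3.5}$$

Let $p^-=p(\cdot\mid u\le0)$ and $\delta_0=\delta/m^2$. Note that $\delta_0\ge e^{-O(\log^2m)}$. By equation 3.5, both $q$ and $p^-$ put mass $e^{-\Omega(m^{1/10})}$ outside the window $|u-u_0|\le m^{-2/5}$. Inside it, equations 3.1 and 3.2, together with $4a\le m^{1/30}$, give

$$0\le rg\le m\,(4a\,m^{-2/5})^d\le m^{-2-d/3}\le\delta_0.$$

Consequently,

$$d_V(q,p^-)\le2\delta_0.\tag{3.6}$$

In the other well, equation 3.3 gives

$$rg(-u')\ge\frac{\beta m}{4d}\,\epsilon^{4/5}\ge6m\epsilon^{9/10}.$$

Since $m^{1/10}\le m\epsilon^{9/10}$, equation 3.5 yields $p(u\le0)\le\exp(-2m\epsilon^{9/10})$. It follows that $d_V(q,p)\ge1-1/m$ and

$$\mathrm{KL}(q\|p)\ge q(u\le0)\cdot2m\epsilon^{9/10}-\log2\ge\epsilon m.$$

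This proves claim 1.

*Step 4: The chain stays in the left well.* Let $\bar u$ be the largest level that is at most zero. By equation 3.5, $p^-(u=\bar u)\le e^{-3c_0m}$ for some constant $c_0\in(0,u_*/5]$.

Consider any $\boldsymbol\theta$ with $\|\boldsymbol\theta-\boldsymbol\theta_0\|_1\le1$, and mark its objects by a subscript. Since $|F_{\boldsymbol\theta}-F_{\boldsymbol\theta_0}|\le1$, we have $p_{\boldsymbol\theta}^-(u=\bar u)\le e^{2-3c_0m}$.

A stationary Gibbs step $(\boldsymbol v,\boldsymbol v')$ is obtained by drawing $\boldsymbol h$ and then two independent samples from the product distribution $p_{\boldsymbol\theta}(\cdot\mid\boldsymbol h)$. Each of the states

$$(v_1',\dots,v_j',v_{j+1},\dots,v_m),\qquad0\le j<m,$$

therefore has law $p_{\boldsymbol\theta}$. If $u(\boldsymbol v)\le0<u(\boldsymbol v')$, one of them lies at level $\bar u$. So a step from $p_{\boldsymbol\theta}^-$ leaves $\{u\le0\}$ with probability at most $m\,p_{\boldsymbol\theta}^-(u=\bar u)$.

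Stationarity of $p_{\boldsymbol\theta}$ implies $p_{\boldsymbol\theta}^-P_{\boldsymbol\theta}\le p_{\boldsymbol\theta}^-$ on $\{u\le0\}$. The probability of leaving thus equals $d_V(p_{\boldsymbol\theta}^-P_{\boldsymbol\theta},p_{\boldsymbol\theta}^-)$. By the triangle inequality, for $k\le e^{c_0m}$,

$$d_V(p_{\boldsymbol\theta}^-P_{\boldsymbol\theta}^k,\,p_{\boldsymbol\theta}^-)\le km\,e^{2-3c_0m}\le\delta_0.\tag{3.7}$$

Equations 3.6 and 3.7 give $\Gamma_k\le d_V(q_k,q)\le5\delta_0$. By theorem 3, $C_k\le30\Delta m\delta_0\le\delta$.

The log-likelihood derivative with respect to $b_j$ is, by symmetry,

$$\tfrac12(E_qu-E_pu)\le\tfrac12u_0+o(1)\le-u_*/4.$$

The corresponding CD update has magnitude at most $5\delta_0$. This proves claim 2.

*Step 5: Learning stalls.* For $\boldsymbol\theta$ as in step 4, put $\boldsymbol\xi=\boldsymbol\theta-\boldsymbol\theta_0$ and $\boldsymbol s=\nabla F_{\boldsymbol\theta}$. The second derivative of $F$ in direction $\boldsymbol\xi$ is the conditional variance, given $\boldsymbol v$, of a quantity bounded by $\|\boldsymbol\xi\|_1$. Taylor's formula therefore gives

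$$p^-(\boldsymbol v)=p_{\boldsymbol\theta}^-(\boldsymbol v)\Big(1+\bar s-\boldsymbol\xi\cdot\boldsymbol s(\boldsymbol v)+O(\|\boldsymbol\xi\|_1^2)\Big),\qquad\bar s=E_{p_{\boldsymbol\theta}^-}[\boldsymbol\xi\cdot\boldsymbol s].$$

Draw $\boldsymbol v$ from $p_{\boldsymbol\theta}^-$, let $\boldsymbol v'$ be the state $k$ steps later, and put $\boldsymbol D=\boldsymbol s(\boldsymbol v)-\boldsymbol s(\boldsymbol v')$. By equations 3.6 and 3.7, in each component,

$$G_k(\boldsymbol\theta)=E\big[(1+\bar s-\boldsymbol\xi\cdot\boldsymbol s(\boldsymbol v))\,\boldsymbol D\;I_{\{u(\boldsymbol v')\le0\}}\big]+O(\delta_0+\|\boldsymbol\xi\|_1^2).$$

By reversibility, the law of $(\boldsymbol v,\boldsymbol v')$ restricted to $\{u(\boldsymbol v')\le0\}$ is symmetric. The expectation hence equals $-\mathbf H\boldsymbol\xi$, where

$$\mathbf H=\tfrac12E\big[\boldsymbol D\boldsymbol D^{\mathsf T}I_{\{u(\boldsymbol v')\le0\}}\big].$$

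This matrix is positive semidefinite with trace at most $N/2$. So $\mathbf I-\eta_t\mathbf H$ does not increase Euclidean norms.

As long as $\|\boldsymbol\xi\|_2\le\sqrt{\delta_0/N}$, we have $\|\boldsymbol\xi\|_1^2\le\delta_0$, and one update increases $\|\boldsymbol\xi\|_2$ by $O(\delta_0/\sqrt N)$. Leaving this ball takes $\Omega(\delta_0^{-1/2})=\Omega(m\,\delta^{-1/2})$ updates. This proves claim 3. ∎

Together with a coupling argument for small weights, theorems 3 and 4 give the following picture.

**Corollary 3.** *Let $\Lambda$ be the infimum of $C_k(q,p)$ over all $q,p\in\mathcal R_m$ with $\mathrm{KL}(q\|p)\ge\epsilon m$.*

1. *If $\lambda\Delta<8$, then for all $m$, $k\ge1$, and $\epsilon>0$,*
$$\Lambda\ge\frac{(1-\lambda\Delta/8)^2}{2\Delta^2}\,\epsilon^2.$$
2. *If $\lambda\Delta>8$, there are $\tau,\epsilon_0,c_0>0$ such that for $1/m\le\epsilon\le\epsilon_0$ and $1\le k\le e^{c_0m}$,*
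$$\tau\le\frac{\log(1/\Lambda)}{\log m\,\log(1/\epsilon)}\le4e^{\lambda/2}.$$
*If $4\le\lambda\le\Delta$, this holds with $\tau=e^{\lambda/2}/28$.*

**Proof.** For claim 2, the left inequality is theorem 4. Theorem 3 gives $\Lambda\ge(\epsilon/(12B\Delta))^{1/\alpha}$. Since $A<3.3\,e^{\lambda/2}$, this implies the right inequality for small $\epsilon_0$.

For claim 1 we couple two chains unit by unit, as in Tosh (2016). Since $\sigma'\le1/4$, a Gibbs step multiplies the expected Hamming distance by at most $(2\Delta/4)(\lambda/4)=\lambda\Delta/8$. The Wasserstein distance $W$ for the Hamming metric therefore satisfies

$$(1-\lambda\Delta/8)\,W(q,p)\le W(q,q_1)\le m\,d_V(q,q_1).$$

Pinsker's inequality, convexity, and equation 2.4 give $2d_V(q,q_1)^2\le\mathrm{KL}(q\|q_1)\le C_k$. Finally, $f=\log(q/p)$ is $2\Delta$-Lipschitz, so

$$\mathrm{KL}(q\|p)\le E_qf-E_pf\le2\Delta\,W(q,p).$$

Combining these inequalities proves the claim. ∎

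## 4 Discussion and Conclusion

When both data and model belong to $\mathcal R_m$, a spurious mode leaves a trace in the first Gibbs step, even if the chain needs exponential time to reach it. For $\lambda\Delta>8$, the weakest possible trace is inverse polynomial in $m$ for a small fixed loss per visible unit, and $m^{-\Theta(\log m)}$ for a total loss of one nat.

Theorem 1 suggests that the chain length, the number of units, and the size of the weights all govern the reliability of CD. For the question studied here, they play different roles:

- **Chain length.** Above the threshold, increasing $k$ from $1$ to $e^{c_0m}$ changes the worst-case exponent by at most a constant factor. No schedule in that range prevents the stalling in theorem 4.
- **Number of units.** The number of hidden units does not enter the bounds, and the number of visible units enters the exponent only through $\log m$.
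- **Weights.** With $\Delta$ as the only constraint, the threshold lies at $\Delta=2$. For $\Delta\ge4$, the constant in the exponent lies between $e^{\Delta/2}/28$ and $4e^\Delta$, so the weakest trace is doubly exponentially small in $\Delta$. The upper bound $4e^{\lambda/2}$ depends only on $\lambda$, which suggests controlling the $\ell_1$ norm of each hidden unit.

The results have limits. Some assumption on the data is necessary: with $p^-$ from section 3 as the data, equation 3.7 makes $\Gamma_k$ exponentially small although the model is wrong. Our statements concern the generating distribution and expected updates, and the constants are too large for corollary 1 to serve as a practical stopping rule.

Theorem 3 also does not say that CD learning converges. The updates of the units a model already has can vanish while $\Gamma_k$ does not, just as the exact gradient can vanish at a saddle point. The stalling point of theorem 4 is constructed, and we have not shown that learning reaches it from a random start. That question remains open, as do the boundary case $\lambda\Delta=8$ and the exact constant in corollary 3.
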